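# Global Error Bounds for D-Gap Functions without Global Lipschitz Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Taji and Fukushima proved that the square root of their generalized D-gap function is a global error bound for a strongly monotone variational inequality problem, if the mapping is globally Lipschitz continuous or the feasible set is compact or the whole space. They asked whether strong monotonicity alone suffices. For continuously differentiable mappings on $R^n$, we show that the answer depends on the distance function from which the D-gap function is built. With $\|x-y\|^2+\|x\|^2\|y\|^2-\langle x,y\rangle^2$, the bound holds on every closed convex set, even for mappings that are only strongly pseudomonotone on $R^n$. Up to a constant factor, this is the smallest quadratic distance function with that property. For distance functions with a uniformly Lipschitz gradient, we determine all sets on which strong monotonicity suffices, and we find the optimal exponent for strongly monotone polynomial mappings. For $n\ge2$, no distance function both gives the bound and excludes spurious stationary points for all strongly monotone problems. We construct a correction of the Euclidean D-gap function that does both and needs no additional projection.

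**Key words:** Variational inequality problems, D-gap function, global error bound, strong pseudomonotonicity, stationary point.

## 1. Introduction

Let $S\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuously differentiable. The variational inequality problem (VIP) asks for a point $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S. \tag{1}$$

One way to treat VIP is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Fukushima [1] and Wu et al. [12] studied the regularized gap function

$$f_\gamma(x)=\max_{y\in S}\Psi_\gamma(x,y),\qquad \Psi_\gamma(x,y)=\langle F(x),x-y\rangle-\gamma\phi(x,y), \tag{2}$$

where $\gamma>0$ and $\phi$ is a distance function, such as $\frac12\|x-y\|^2$. This is a merit function on $S$ only. Extending a construction of Peng [9], Yamashita, Taji and Fukushima [14] showed that the generalized D-gap function

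$$g_{\alpha\beta}(x)=f_\alpha(x)-f_\beta(x),\qquad 0<\alpha<\beta, \tag{3}$$

is a differentiable merit function on all of $R^n$. For strongly monotone $F$ and uniformly Lipschitz $\nabla_y\phi(x,\cdot)$, they proved the global error bound

$$\|x-x^*\|\le c\sqrt{g_{\alpha\beta}(x)}\quad\text{for all }x\in R^n \tag{4}$$

in three cases: $F$ is Lipschitz continuous on $R^n$, $S$ is compact, or $S=R^n$. The first case parallels Pang's bound [8] for the natural residual. Their paper closes by asking whether these extra assumptions can be dropped.

Several partial answers are known. Strong monotonicity alone makes the level sets of the D-gap function bounded [10, 11]. Huang and Ng [2] showed that it also gives an error bound on $S$ for the regularized gap function, but they gave an example in which the D-gap function fails to provide one. Local and global bounds for nonsmooth or nonmonotone mappings, some with other exponents, were obtained under further hypotheses in [5, 6]. The natural residual bound was extended to Lipschitz continuous, strongly pseudomonotone mappings in [4]. Bounds on the whole space that need no Lipschitz condition are available for other functions. These include Moreau–Yosida regularizations of gap functions [13], which are hard to evaluate, the nondifferentiable normal map residual [3], and merit functions special to complementarity problems [7]. To our knowledge, no function of the form (3) has been shown to satisfy (4) for all strongly monotone problems.

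In this paper we exhibit such a function. It is obtained from the polynomial

$$\phi_0(x,y)=\|x-y\|^2+\|x\|^2\|y\|^2-\langle x,y\rangle^2, \tag{5}$$

which depends on neither $F$ nor $S$. It is a distance function in the sense of [12, 14], although for $n\ge2$ its gradient is not uniformly Lipschitz. Our main result, Theorem 3.1, states that with $\phi=\phi_0$ the bound (4) holds for every $S$, all $0<\alpha<\beta$, and every $F$ that is strongly pseudomonotone on $R^n$.

The remaining results show how far this can be taken. In Section 4 we prove that, when $\nabla_y\phi(x,\cdot)$ is uniformly Lipschitz and $n\ge2$, a counterexample to (4) exists on *every* unbounded set $S\ne R^n$. We also prove that a quadratic distance function giving (4) for all strongly monotone problems must dominate a positive multiple of $\phi_0$. In Section 5 we return to the uniformly Lipschitz case and obtain the best possible replacement for (4) when $F$ is a strongly monotone polynomial mapping of given degree. In Section 6 we show that, for $n\ge2$, no choice of $\phi$ yields both (4) and the absence of spurious stationary points for all strongly monotone problems. We then obtain both properties by adding an explicit term to the Euclidean D-gap function.

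## 2. The generalized D-gap function

This section recalls what we need from [12, 14] and proves two estimates for $g_{\alpha\beta}$. The norm $\|\cdot\|$ is Euclidean, $\nabla F$ is the transposed Jacobian, and $0<\alpha<\beta$ are arbitrary but fixed. All mappings $F$ are continuously differentiable.

The mapping $F$ is *strongly monotone* with modulus $\mu>0$ if $\langle F(x)-F(z),x-z\rangle\ge\mu\|x-z\|^2$ for all $x,z\in R^n$. It is *strongly pseudomonotone* with modulus $\mu>0$ if, for all $x,z\in R^n$,

$$\langle F(z),x-z\rangle\ge0\ \Longrightarrow\ \langle F(x),x-z\rangle\ge\mu\|x-z\|^2 .$$

The first property implies the second. Under the second, VIP has exactly one solution [4], which we denote by $x^*$.

We call $\phi:R^{2n}\to R$ a *distance function* if it has the following four properties.

**C.1** $\phi$ is of class $C^1$.

**C.2** $\phi\ge0$.

**C.3** For some $\lambda>0$ and all $x,y,z$, we have $\phi(x,z)\ge\phi(x,y)+\langle\nabla_y\phi(x,y),z-y\rangle+\lambda\|z-y\|^2$.

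**C.4** $\phi(x,y)$ vanishes exactly when $x=y$.

Two further conditions appear in [14].

**C.5** $\nabla_x\phi+\nabla_y\phi=0$ everywhere.

**C.6** $\nabla_y\phi(x,\cdot)$ has a Lipschitz constant $M$ that does not depend on $x$.

The function $\frac12\|x-y\|^2$ satisfies all six. A distance function is *quadratic* if $\phi(x,y)=\langle x-y,B(x)(x-y)\rangle$ with symmetric matrices $B(x)$. Because $\phi(x,\cdot)$ attains its minimum value $0$ at $x$, conditions C.3 and C.6 give, respectively,

$$\lambda\|x-y\|^2\le\phi(x,y),\qquad \phi(x,y)\le\frac M2\|x-y\|^2. \tag{6}$$

We write $y_\gamma(x)$, or simply $y_\gamma$, for the unique maximizer in (2).

**Proposition 2.1** ([12] and [14, Sections 2–4]) *The following hold for every distance function $\phi$.*

(a) *The function $f_\gamma$ is continuously differentiable, and*

$$\nabla f_\gamma(x)=F(x)+\nabla F(x)(x-y_\gamma)-\gamma\nabla_x\phi(x,y_\gamma). \tag{7}$$

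(b) *For all $x\in R^n$,*

$$(\beta-\alpha)\phi(x,y_\beta)\le g_{\alpha\beta}(x)\le(\beta-\alpha)\phi(x,y_\alpha). \tag{8}$$

(c) *Each of the conditions $g_{\alpha\beta}(x)=0$ and $y_\gamma(x)=x$ is equivalent to $x$ solving VIP.*

(d) *Under C.5, a stationary point of $g_{\alpha\beta}$ at which $\nabla F$ is positive definite solves VIP.*

(e) *Under C.6, the bound (4) holds for strongly monotone $F$ if $F$ is Lipschitz continuous on $R^n$, or $S$ is compact, or $S=R^n$.*

Our counterexamples will rest on an upper estimate.

**Lemma 2.1** *Let $\phi$ be a distance function, and let $x\in R^n$ and $y\in S$. Then*

$$\alpha\phi(x,y_\alpha)\le\alpha\phi(x,y)+\langle F(x),y-y_\alpha\rangle. \tag{9}$$

*In particular, if $\langle F(x),z-y\rangle\ge0$ for all $z\in S$, then $g_{\alpha\beta}(x)\le(\beta-\alpha)\phi(x,y)$.*

**Proof.** Inequality (9) restates $\Psi_\alpha(x,y_\alpha)\ge\Psi_\alpha(x,y)$. Under the additional hypothesis its last term is nonpositive, and (8) finishes the proof. □

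Our error bounds will rest on a lower estimate. It involves no derivative of $\phi$, and the norm in it may vary with $x$.

**Lemma 2.2** *Let $\phi$ be a distance function and fix $x\in R^n$. Suppose that a norm $N$ and constants $m_1,m_2>0$ satisfy*

$$m_1N(x-y)^2\le\phi(x,y)\le m_2N(x-y)^2\quad\text{for all }y\in R^n. \tag{10}$$

*Put $K=1+2\alpha m_2/((\beta-\alpha)m_1)$. Then, for all $z\in S$ and $t\in[0,1]$,*

$$t\langle F(x),y_\beta-z\rangle\le Kg_{\alpha\beta}(x)+2\alpha m_2t^2N(x-z)^2. \tag{11}$$

**Proof.** The point $y=(1-t)y_\beta+tz$ lies in $S$. Hence

$$g_{\alpha\beta}(x)\ge\Psi_\alpha(x,y)-\Psi_\beta(x,y_\beta)\ge t\langle F(x),y_\beta-z\rangle-\alpha\phi(x,y).$$

Since $N(x-y)\le N(x-y_\beta)+tN(x-z)$, we have

$$\phi(x,y)\le2m_2N(x-y_\beta)^2+2m_2t^2N(x-z)^2 .$$

Finally, (8) and (10) give $N(x-y_\beta)^2\le g_{\alpha\beta}(x)/((\beta-\alpha)m_1)$. These three inequalities imply (11). □

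## 3. Global error bound

This section contains the main theorem. For $x\in R^n$, define

$$B_0(x)=(1+\|x\|^2)I-xx^T,\qquad |d|_x=\langle d,B_0(x)d\rangle^{1/2}.$$

The matrix $B_0(x)$ acts as the identity on multiples of $x$, and as multiplication by $1+\|x\|^2$ on vectors orthogonal to $x$. Thus $|\cdot|_x$ is a norm, and

$$\|d\|^2\le|d|_x^2\le(1+\|x\|^2)\|d\|^2. \tag{12}$$

Expanding the square shows that $\phi_0(x,y)=|x-y|_x^2$. So $\phi_0$ is a quadratic distance function, with $\lambda=1$.

We also have $|d|_x^2=\|d\|^2(1+\delta^2)$, where $\delta$ is the distance from $x$ to the span of $d$. This distance is a 1-Lipschitz function of $x$, and so is $\sqrt{1+\delta^2}$. Therefore

$$|d|_x\le|d|_{x'}+\|x-x'\|\,\|d\|\le(1+\|x-x'\|)\,|d|_{x'}\quad\text{for all }x,x',d. \tag{13}$$

In place of C.6 we use the following condition, which $\phi_0$ itself satisfies.

**C.7** There are constants $c_1,c_2>0$ such that $c_1\phi_0\le\phi\le c_2\phi_0$ on $R^{2n}$.

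Whenever $F$ is strongly pseudomonotone with modulus $\mu$, we let $L\ge\mu$ denote a Lipschitz constant of $F$ on the closed *unit ball* centered at $x^*$. It exists because $F$ is of class $C^1$.

The next lemma explains the choice of $\phi_0$. If $y$ is close to $x$ in the new norm, then the line through $x$ parallel to $y-x^*$ passes through that unit ball, however distant $x$ may be. Comparing $x$ with a translate of $x^*$ is a familiar device for proving that level sets are bounded (cf. [10, 11]). Here only the component of $x-y$ orthogonal to $x-x^*$ enters the translation.

**Lemma 3.1** *Let $F$ be strongly pseudomonotone with modulus $\mu$, and put $\varepsilon=\mu/(4L)$. Let $x\ne x^*$ and $u=x-x^*$. If $y\in S$ and $|x-y|_u\le\varepsilon\|u\|$, then*

$$\langle F(x),y-x^*\rangle\ge\frac\mu4\|u\|^2 .$$

**Proof.** Write $x-y=su+q$ with $s\in R$ and $\langle q,u\rangle=0$, and put $\rho=\min\{1,\|u\|\}$. The hypothesis reads

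$$s^2\|u\|^2+(1+\|u\|^2)\|q\|^2\le\varepsilon^2\|u\|^2 .$$

Hence $|s|\le\varepsilon\le1/4$ and $\|q\|\le\varepsilon\rho$. The point $z=x^*+q/(1-s)$ satisfies

$$\|z-x^*\|\le2\varepsilon\rho,\qquad y-x^*=(1-s)u-q=(1-s)(x-z).$$

As $q$ is orthogonal to $u$, we have $\|x-z\|\ge\|u\|$ and $\|y-x^*\|\ge\frac34\|u\|$. Let $\nu$ be the unit vector in the common direction of $y-x^*$ and $x-z$, and put $\tau=\rho/2$.

By (1), $\langle F(x^*),\nu\rangle\ge0$. Strong pseudomonotonicity then gives $\langle F(x^*+\tau\nu),\nu\rangle\ge\mu\tau$. Both $x^*+\tau\nu$ and $z+\tau\nu$ lie within distance $1$ of $x^*$, so

$$\langle F(z+\tau\nu),\nu\rangle\ge\mu\tau-2L\varepsilon\rho=0 .$$

Now $x-(z+\tau\nu)=(\|x-z\|-\tau)\nu$, and $\|x-z\|-\tau\ge\|u\|/2$. A second use of strong pseudomonotonicity gives $\langle F(x),\nu\rangle\ge\mu\|u\|/2$. Multiplying by $\|y-x^*\|$ proves the lemma. □

**Lemma 3.2** *Let $\phi$ be a distance function and let $F$ be strongly pseudomonotone with modulus $\mu$. Fix $x\in R^n$, put $u=x-x^*$, and suppose that (10) holds with $N=|\cdot|_u$. Then $g_{\alpha\beta}(x)\ge\kappa\|u\|^2$, where*

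$$\kappa=\min\left\{\frac{(\beta-\alpha)m_1\mu^2}{16L^2},\ \frac{\mu t}{8K}\right\},\qquad t=\min\left\{1,\frac{\mu}{16\alpha m_2}\right\}, \tag{14}$$

*and $K$ is the constant of Lemma 2.2.*

**Proof.** We may assume $u\ne0$. If $|x-y_\beta|_u>\varepsilon\|u\|$, then (8) and (10) give

$$g_{\alpha\beta}(x)\ge(\beta-\alpha)m_1\varepsilon^2\|u\|^2\ge\kappa\|u\|^2 .$$

Otherwise Lemma 3.1 applies with $y=y_\beta$. Take $z=x^*$ in (11) and note that $|u|_u=\|u\|$. We obtain

$$Kg_{\alpha\beta}(x)\ge\left(\frac{\mu t}4-2\alpha m_2t^2\right)\|u\|^2\ge\frac{\mu t}8\|u\|^2. \qquad\square$$

These lemmas yield the main result.

**Theorem 3.1** *Let $\phi=\phi_0$ or, more generally, let $\phi$ be a distance function satisfying C.7. Let $S$ be any nonempty closed convex set, and let $F$ be strongly pseudomonotone on $R^n$ with modulus $\mu$. Then*

$$\|x-x^*\|\le c\sqrt{g_{\alpha\beta}(x)}\quad\text{for all }x\in R^n .$$

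*One may take $c=\kappa^{-1/2}$, where $\kappa$ is given by (14) with $m_1=c_1(1+\|x^*\|)^{-2}$ and $m_2=c_2(1+\|x^*\|)^2$.*

**Proof.** Let $x\in R^n$ and $u=x-x^*$. Since $\|x-u\|=\|x^*\|$, inequality (13) shows that the norms $|\cdot|_x$ and $|\cdot|_u$ differ by a factor of at most $1+\|x^*\|$. By C.7, condition (10) therefore holds with $N=|\cdot|_u$ and the stated $m_1,m_2$. These constants do not depend on $x$, so Lemma 3.2 gives the result. □

In particular, the theorem covers every strongly monotone $F$, no matter how fast it grows. The constant $c$ depends on the problem only through $\mu$, $\|x^*\|$ and the local constant $L$.

The bound is not obtained by making the merit function grow too fast on Lipschitz problems. For such problems it is two-sided.

**Corollary 3.1** *In the setting of Theorem 3.1, there is a constant $c'$ such that*

$$c^{-1}\|x-x^*\|\le\sqrt{g_{\alpha\beta}(x)}\le c'\big(\|x-x^*\|+\|F(x)-F(x^*)\|\big)\quad\text{for all }x\in R^n .$$

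**Proof.** Put $u=x-x^*$, $\Phi=\phi(x,y_\alpha)$ and $\Delta=\|F(x)-F(x^*)\|$. Apply (9) with $y=x^*$. We have $\phi(x,x^*)\le m_2\|u\|^2$ and $\langle F(x^*),x^*-y_\alpha\rangle\le0$. Together with (6), this gives

$$\alpha\Phi\le\alpha m_2\|u\|^2+\Delta\|x^*-y_\alpha\|\le\alpha m_2\|u\|^2+\Delta\big(\|u\|+\sqrt{\Phi/\lambda}\big).$$

Hence $\sqrt\Phi$ is at most a constant times $\|u\|+\Delta$, and (8) gives the upper bound. □

For $\phi=\phi_0$, problem (2) has a strongly concave quadratic objective. It can also be reduced to one scalar equation. With $P_S$ denoting the Euclidean projection onto $S$, the optimality condition says that $y_\gamma(x)=y(\sigma)$, where

$$y(\sigma)=P_S\left(x+\frac{\sigma x-F(x)/(2\gamma)}{1+\|x\|^2}\right),\qquad \sigma=\langle x,y(\sigma)-x\rangle .$$

The right-hand side of the last equation is a contraction in $\sigma$, with ratio at most $\|x\|^2/(1+\|x\|^2)$.

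## 4. Necessary conditions for a global error bound

We now show that a distance function like $\phi_0$ cannot be avoided. Both theorems of this section come from the following construction.

**Lemma 4.1** *Let $\phi$ be a distance function. Suppose that there are points $x^k\in R^n$ and $y^k\in S$, and a bounded sequence $\{w^k\}$, such that*

(a) $\langle w^k,z-y^k\rangle\ge0$ *for all $z\in S$ and all $k$;*

(b) $\langle w^k,x^k\rangle\to+\infty$;

(c) $\phi(x^k,y^k)/\|x^k\|^2\to0$.

*Then there is a strongly convex $C^\infty$ function $h$ on $R^n$ such that, for $F=\nabla h$, the bound (4) fails for every $c$.*

**Proof.** After discarding finitely many terms and normalizing, we may assume $\|w^k\|=1$. Put $a_k=\langle w^k,x^k\rangle\le\|x^k\|$. Passing to a subsequence, we may also assume $a_1\ge3$ and $a_{k+1}\ge\|x^k\|+3$. Then $\|x^k\|$ increases to infinity.

Fix a convex $C^\infty$ function $\eta$ on $R$ that vanishes on $(-\infty,0]$ and has $\eta'(1)=1$. Let $h_0(x)=\frac12\|x\|^2$. Given $h_{k-1}$, put

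$$v^k=\Lambda_kw^k-\nabla h_{k-1}(x^k),\qquad e^k=v^k/\|v^k\| .$$

Here $\Lambda_k>0$ is taken so large that $v^k\ne0$ and $\langle e^k,x^k\rangle\ge a_k-1$. This is possible because $e^k\to w^k$ as $\Lambda_k\to\infty$. Define

$$h_k(x)=h_{k-1}(x)+\|v^k\|\,\eta\big(\langle e^k,x-x^k\rangle+1\big).$$

Then $\nabla h_k(x^k)=\Lambda_kw^k$. The added term is convex. It vanishes on the ball $\|x\|\le a_k-2$, which contains $x^1,\dots,x^{k-1}$ in its interior.

Consequently $h=\lim_kh_k$ is locally a finite sum, is of class $C^\infty$, and is strongly convex. The mapping $F=\nabla h$ satisfies $F(x^k)=\Lambda_kw^k$ for all $k$. By (a), Lemma 2.1 and (c),

$$g_{\alpha\beta}(x^k)\le(\beta-\alpha)\phi(x^k,y^k)=o(\|x^k-x^*\|^2). \qquad\square$$

The first theorem settles the question of [14] under C.6 for each individual set $S$. It extends the negative answer of [2] to all sets not covered by Proposition 2.1(e), apart from half-lines in $R^1$.

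**Theorem 4.1** *Let $\phi$ be a distance function satisfying C.6. The bound (4) holds for every strongly monotone $F$ if and only if $n=1$, or $S$ is compact, or $S=R^n$. In every other case it fails for the gradient of some strongly convex $C^\infty$ function.*

**Proof.** If $n=1$, then $\phi_0(x,y)=(x-y)^2$. So (6) gives C.7, and Theorem 3.1 applies. The other two cases are in Proposition 2.1(e).

Now let $n\ge2$, and let $S\ne R^n$ be unbounded. Then the boundary of $S$ is unbounded. Otherwise the exterior of a large ball, being connected and meeting $S$, would lie in $S$, and convexity would force $S=R^n$.

Choose boundary points $y^k$ with $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e$. Supporting hyperplanes at these points provide unit vectors $w^k$ that satisfy condition (a) of Lemma 4.1. Dividing $\langle w^k,y^j-y^k\rangle\ge0$ by $\|y^j\|$ and letting $j\to\infty$, we find $\langle w^k,e\rangle\ge0$. Hence

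$$t_k:=\max\{0,-\langle w^k,y^k\rangle\}+\|y^k\|^{1/2}=o(\|y^k\|).$$

Put $x^k=y^k+t_kw^k$. Then $\langle w^k,x^k\rangle\ge\|y^k\|^{1/2}\to\infty$ and $\|x^k\|/\|y^k\|\to1$. By (6), $\phi(x^k,y^k)\le Mt_k^2/2=o(\|x^k\|^2)$. Lemma 4.1 now applies. □

The second theorem shows that $\phi_0$ is minimal among quadratic distance functions.

**Theorem 4.2** *Let $\phi$ be a quadratic distance function. Suppose that, for every nonempty closed convex $S\subset R^n$ and every strongly monotone $F$, the bound (4) holds with some $c$. Then $\phi\ge c_1\phi_0$ on $R^{2n}$ for some $c_1>0$.*

**Proof.** Suppose not. Then there are $x^k$ and $d^k\ne0$ with

$$\delta_k:=\langle d^k,B(x^k)d^k\rangle/|d^k|_{x^k}^2\to0 .$$

By (6) and (12), $\delta_k\ge\lambda/(1+\|x^k\|^2)$, so $\|x^k\|\to\infty$. We may assume $x^k/\|x^k\|\to e$. Rescale $d^k$ so that $|d^k|_{x^k}^2=\delta_k^{-1/2}\|x^k\|^2$. Then

$$\lambda\|d^k\|^2\le\langle d^k,B(x^k)d^k\rangle=\delta_k^{1/2}\|x^k\|^2=o(\|x^k\|^2). \tag{15}$$

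Let $q^k$ be the component of $d^k$ orthogonal to $x^k$. Since $|d^k|_{x^k}^2=\|d^k\|^2+\|x^k\|^2\|q^k\|^2$, we get $\|q^k\|\to\infty$. Replacing $d^k$ by $-d^k$ where necessary, we may assume $\langle q^k,e\rangle\le0$. Put

$$\tau_k=\frac{\|q^k\|}2,\qquad y^k=x^k+d^k,\qquad w^k=-\frac{q^k}{\|q^k\|}+\tau_k\frac{x^k}{\|x^k\|^2}.$$

By (15), we have $\|w^k\|\to1$, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e$. Moreover,

$$\langle w^k,x^k\rangle=\tau_k\to+\infty,\qquad \langle w^k,y^k\rangle=-\tau_k+\tau_k\frac{\langle x^k,d^k\rangle}{\|x^k\|^2}\to-\infty .$$

After discarding finitely many terms, we also have $\langle w^k,e\rangle>0$ for all $k$.

It follows that, for each fixed $j$, both $\langle w^j,y^k-y^j\rangle$ and $\langle w^k,y^j-y^k\rangle$ tend to $+\infty$ as $k\to\infty$. We can therefore select a subsequence, term by term, along which $\langle w^k,y^j-y^k\rangle\ge0$ for all $j$ and $k$.

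Let $S$ be the closed convex hull of the selected points $y^k$. Conditions (a) and (b) of Lemma 4.1 hold by construction, and (c) is (15). That lemma contradicts the hypothesis. □

## 5. Error bound for polynomial mappings

Under C.6, the bound (4) can fail even for cubic mappings, as we shall see. This section finds what replaces it. A mapping of degree $p$ may grow like $\|x\|^p$, but monotonicity reduces the relevant power to $(p+1)/2$. The reason is the following inequality.

**Lemma 5.1** *For each integer $p\ge1$ there is a constant $C_p$ with the following property. If $F$ is a monotone polynomial mapping on $R^n$ of degree at most $p$, then for all $a,r,w\in R^n$,*

$$\begin{aligned}\langle F(a+r+w)-F(a),w\rangle\ \ge\ &\tfrac12\langle F(a+r+w)-F(a+r),w\rangle+\langle r,\nabla F(a)w\rangle\\&-C_p\langle F(a+r)-F(a),r\rangle .\end{aligned} \tag{16}$$

**Proof.** Let $G(v)=F(a+r+v)-F(a+r)$, and define

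$$P(s)=\langle G(sr),sr\rangle,\qquad Q(t)=\langle G(tw),tw\rangle,\qquad q(s)=\langle G(sr),w\rangle/s .$$

Since $G(0)=0$, the function $q$ is a polynomial of degree at most $p-1$. Note that $P(-1)=\langle F(a+r)-F(a),r\rangle$ and that the left-hand side of (16) equals $Q(1)+q(-1)$. Differentiating $sq(s)$ at $s=-1$ gives $q(-1)-q'(-1)=\langle r,\nabla F(a)w\rangle$. It therefore suffices to prove

$$|q'(-1)|\le\tfrac12Q(1)+C_pP(-1). \tag{17}$$

All norms on the polynomials of degree at most $p-1$ in one variable are equivalent. So there is $A\ge1$, depending only on $p$, such that each such polynomial $\pi$ satisfies

$$\max_{[-2,2]}|\pi|\le A\int_0^1|\pi(\tau)|\,d\tau,\qquad |\pi'(-1)|\le A\max_{[1,2]}|\pi| . \tag{18}$$

We have $Q(t)=t\int_0^t\pi(\tau)\,d\tau$ with $\pi(\tau)=\langle w,\nabla G(\tau w)w\rangle\ge0$. Hence $0\le Q(t)\le At^2Q(1)$ for $|t|\le2$. The same argument with $-r$ in place of $w$ gives $0\le P(s)\le As^2P(-1)$ for $|s|\le2$.

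Monotonicity of $G$ at the points $sr$ and $tw$ means that

$$st\,q(s)+s\langle G(tw),r\rangle\le P(s)+Q(t).$$

Divide this inequality by $s\in[1,2]$, and add to the result the undivided inequality for $s=-1$. The terms $\langle G(tw),r\rangle$ cancel, and for $|t|\le1$ we obtain

$$t\big(q(s)-q(-1)\big)\le(2A+1)P(-1)+2At^2Q(1).$$

Taking $t=\pm1/(4A^2)$ yields

$$\max_{s\in[1,2]}|q(s)-q(-1)|\le4A^2(2A+1)P(-1)+\frac{Q(1)}{2A}.$$

The second inequality in (18), applied to $q-q(-1)$, gives (17) with $C_p=4A^3(2A+1)$. □

**Theorem 5.1** *Let $\phi$ be a distance function satisfying C.6, let $S$ be any nonempty closed convex set, and let $F$ be a strongly monotone polynomial mapping of degree at most $p$. Then there is a constant $c$ such that*

$$\|x-x^*\|\le c\left(g_{\alpha\beta}(x)^{1/2}+g_{\alpha\beta}(x)^{(p+1)/4}\right)\quad\text{for all }x\in R^n .$$

*For each odd $p\ge3$, the exponent $(p+1)/4$ cannot be lowered, even when $S$ is the nonnegative orthant of $R^2$.*

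**Proof.** In this proof $C$ denotes various constants independent of $x$. Put $r=x-y_\beta$ and $w=y_\beta-x^*$. We have $\langle F(x^*),w\rangle\ge0$ and

$$\langle F(x^*+r)-F(x^*),r\rangle\le C(\|r\|^2+\|r\|^{p+1}).$$

Lemma 5.1 with $a=x^*$ thus gives

$$\begin{aligned}\langle F(x),w\rangle&\ge\frac\mu2\|w\|^2-\|\nabla F(x^*)\|\|r\|\|w\|-C(\|r\|^2+\|r\|^{p+1})\\&\ge\frac\mu4\|w\|^2-C(\|r\|^2+\|r\|^{p+1}).\end{aligned}$$

By (6), Lemma 2.2 applies with the Euclidean norm, $m_1=\lambda$ and $m_2=M/2$. With $z=x^*$, it gives

$$t\langle F(x),w\rangle\le Kg_{\alpha\beta}(x)+2\alpha Mt^2(\|r\|^2+\|w\|^2).$$

Choose $t=\min\{1,\mu/(16\alpha M)\}$ and combine the last two inequalities. The result is

$$\|w\|^2\le C\big(g_{\alpha\beta}(x)+\|r\|^2+\|r\|^{p+1}\big).$$

By (6) and (8), $\|r\|^2\le Cg_{\alpha\beta}(x)$. Since $x-x^*=r+w$, the bound follows.

For the last assertion, write $p=2k-1$ with $k\ge2$, and let

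$$S=R^2_+,\qquad F(x)=\big(x_1+kx_1^p,\ x_2-x_1^k\big).$$

Because $kp\ge k^2/2$, we have

$$\langle d,\nabla F(x)d\rangle=(1+kp\,x_1^{2k-2})d_1^2-kx_1^{k-1}d_1d_2+d_2^2\ge d_1^2+\tfrac12d_2^2 .$$

So $F$ is strongly monotone, and $x^*=0$. For $s>0$, take $x=(s,s^k)$ and $y=(0,s^k)$. Then $F(x)=(s+ks^p,0)$, so $\langle F(x),z-y\rangle\ge0$ for all $z\in S$. Lemma 2.1 and (6) give $g_{\alpha\beta}(x)\le(\beta-\alpha)Ms^2/2$, whereas $\|x-x^*\|\ge s^{(p+1)/2}$. Letting $s\to\infty$ proves the assertion. □

## 6. Stationary points

Proposition 2.1(d) requires C.5, which $\phi_0$ violates when $n\ge2$. One might hope that another distance function retains both the error bound and the stationary point property. The next theorem rules this out.

**Theorem 6.1** *Let $n\ge2$, let $S$ be a line through the origin, and let $\phi$ be any distance function. Then at least one of the following is true.*

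(a) *For some strongly monotone $C^\infty$ mapping $F$, the bound (4) fails for every $c$.*

(b) *For some strongly monotone affine mapping $F$, the function $g_{\alpha\beta}$ has a stationary point that does not solve VIP.*

**Proof.** Let the unit vector $e$ span $S$. Let $\bar y(x)$ minimize $\phi(x,\cdot)$ on $S$, and put $\omega(x)=\phi(x,\bar y(x))$. Proposition 2.1(a), applied with $F=0$, shows that $\omega$ is of class $C^1$ and that $\nabla\omega(x)=\nabla_x\phi(x,\bar y(x))$.

Suppose first that $\langle\nabla\omega(x),e\rangle=0$ for all $x$. Then $\omega$ is constant on lines parallel to $S$. Take a unit vector $w$ orthogonal to $e$, and put

$$x^k=kw+\sqrt{k\,\omega(kw)}\;e,\qquad y^k=\bar y(x^k),\qquad w^k=w .$$

Then $\langle w,x^k\rangle=k$ and $\phi(x^k,y^k)=\omega(kw)\le\|x^k\|^2/k$. Lemma 4.1 gives (a).

In the remaining case, after changing the sign of $e$ if necessary, there is a point $\bar x$ with $\langle\nabla\omega(\bar x),e\rangle<0$. Let $\chi(t)=\phi(\bar x,te)$. By C.1 and C.3, $\chi'$ is an increasing homeomorphism of $R$. For any mapping with $F(\bar x)=\sigma e$, where $\sigma>0$, we have

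$$y_\gamma(\bar x)=t_\gamma e,\qquad t_\gamma=(\chi')^{-1}(-\sigma/\gamma).$$

Thus $t_\alpha<t_\beta$, and both $t_\alpha e$ and $t_\beta e$ tend to $\bar y(\bar x)$ as $\sigma\to0$. Put

$$r=(t_\beta-t_\alpha)e,\qquad v=\beta\nabla_x\phi(\bar x,t_\beta e)-\alpha\nabla_x\phi(\bar x,t_\alpha e).$$

As $\sigma\to0$, the vector $v$ tends to $(\beta-\alpha)\nabla\omega(\bar x)$. So we can fix $\sigma>0$ with $\langle v,r\rangle<0$. The symmetric matrix

$$A=I-\frac{rr^T}{\|r\|^2}-\frac{vv^T}{\langle v,r\rangle}$$

is then positive definite, and $Ar=-v$. For $F(x)=\sigma e+A(x-\bar x)$, formula (7) gives $\nabla g_{\alpha\beta}(\bar x)=Ar+v=0$. Since $y_\alpha(\bar x)\ne y_\beta(\bar x)$, Proposition 2.1(c) shows that $\bar x$ is not a solution. This is (b). □

To have both properties we must therefore leave the family (3). For the rest of this section let $\phi(x,y)=\frac12\|x-y\|^2$, so that $y_\gamma(x)=P_S(x-F(x)/\gamma)$. Define

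$$\theta(x)=g_{\alpha\beta}(x)+\frac1\beta H(\ell(x)), \tag{19}$$

where

$$\ell(x)=\beta f_\beta(x)-\alpha f_\alpha(x),\qquad H(t)=\sqrt{1+\max\{t,0\}^2}-1 .$$

Evaluating $\theta$ takes one value of $F$ and the same two projections as $g_{\alpha\beta}$. For complementarity problems, the idea of adding a gap-like term in order to avoid a Lipschitz assumption is due to Luo and Tseng [7]. The combination $\ell$ is chosen so that, on an arbitrary closed convex set, the added term creates no new stationary points for monotone $F$.

The function $H$ is of class $C^1$ and satisfies $H(t)\ge\max\{0,t-1\}$. We have $H(t)=H'(t)=0$ for $t\le0$, and $0<H'(t)<1$ for $t>0$. We shall also use the identities

$$\ell=(\beta-\alpha)f_\alpha-\beta g_{\alpha\beta}=(\beta-\alpha)f_\beta-\alpha g_{\alpha\beta}. \tag{20}$$

**Lemma 6.1** *If $\nabla F(x)$ is positive semidefinite and $\ell(x)>0$, then $\nabla\theta(x)\ne0$.*

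**Proof.** For $\gamma\in\{\alpha,\beta\}$, put $r_\gamma=x-y_\gamma$ and $w_\gamma=F(x)-\gamma r_\gamma$. Put also

$$r=r_\alpha-r_\beta=y_\beta-y_\alpha,\qquad s=w_\alpha-w_\beta=\beta r_\beta-\alpha r_\alpha .$$

The optimality condition for $y_\gamma$ is $\langle w_\gamma,z-y_\gamma\rangle\ge0$ for all $z\in S$. It gives $\langle w_\alpha,r\rangle\ge0\ge\langle w_\beta,r\rangle$. Since $(\beta-\alpha)r_\alpha=s+\beta r$, we obtain

$$\langle w_\alpha,r\rangle\ge0,\qquad\langle s,r\rangle\ge0,\qquad\langle s,r_\alpha\rangle\ge0. \tag{21}$$

Next, $2\gamma f_\gamma(x)=\|F(x)\|^2-\|w_\gamma\|^2$. Hence

$$\ell(x)=\tfrac12\big(\|w_\alpha\|^2-\|w_\beta\|^2\big)=\langle w_\alpha,s\rangle-\tfrac12\|s\|^2\le\langle w_\alpha,s+\beta r\rangle=(\beta-\alpha)\langle w_\alpha,r_\alpha\rangle .$$

As $\ell(x)>0$, this shows that $\langle w_\alpha,r_\alpha\rangle>0$.

Let $a=1-H'(\ell(x))$ and $b=(1-\alpha/\beta)H'(\ell(x))$. Both numbers are positive. By (19), (20) and (7),

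$$\nabla\theta(x)=a\nabla g_{\alpha\beta}(x)+b\nabla f_\alpha(x)=\nabla F(x)\xi+as+bw_\alpha,\qquad \xi=ar+br_\alpha .$$

Using the positive semidefiniteness of $\nabla F(x)$ and then (21), we conclude that

$$\langle\xi,\nabla\theta(x)\rangle\ge a^2\langle s,r\rangle+ab\big(\langle w_\alpha,r\rangle+\langle s,r_\alpha\rangle\big)+b^2\langle w_\alpha,r_\alpha\rangle>0. \qquad\square$$

**Theorem 6.2** *For every nonempty closed convex set $S$, the function $\theta$ in (19) has the following properties.*

(a) *It is nonnegative and continuously differentiable on $R^n$, and its zeros are exactly the solutions of VIP.*

(b) *If $\nabla\theta(x)=0$ and $\nabla F(x)$ is positive definite, then $x$ solves VIP.*

(c) *If $F$ is strongly pseudomonotone on $R^n$, then there is a constant $c$ such that $\|x-x^*\|\le c\sqrt{\theta(x)}$ for all $x\in R^n$.*

**Proof.** (a) Smoothness follows from Proposition 2.1(a). Since $\theta\ge g_{\alpha\beta}\ge0$, each zero of $\theta$ is a solution. At a solution we have $y_\alpha=y_\beta=x$, so $f_\alpha$, $f_\beta$ and $\theta$ vanish there.

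(b) By Lemma 6.1, $\ell(x)\le0$. Hence $\nabla g_{\alpha\beta}(x)=\nabla\theta(x)=0$, and Proposition 2.1(d) applies.

(c) Let $\mu$ and $L$ be as in Section 3, and put $u=x-x^*$. Fix $\rho_0\ge2$ with $(\beta-\alpha)\mu\rho_0^2\ge8$, and let

$$\delta=\frac{\mu}{4L+2\|F(x^*)\|}\le\frac14 .$$

In each of three cases we bound $\theta(x)$ from below by a fixed positive multiple of $\|u\|^2$.

First suppose that $\|u\|\le\rho_0$. By (12), condition (10) holds with $N=|\cdot|_u$, $m_1=1/(2+2\rho_0^2)$ and $m_2=1/2$. Lemma 3.2 gives $\theta(x)\ge g_{\alpha\beta}(x)\ge\kappa\|u\|^2$.

Next suppose that $\|x-y_\beta\|\ge\delta\|u\|$. Then (8) gives $\theta(x)\ge\frac12(\beta-\alpha)\delta^2\|u\|^2$.

Finally suppose that $\|u\|>\rho_0$ and $\|x-y_\beta\|<\delta\|u\|$. Then $y_\beta\ne x^*$, and the unit vectors

$$\nu=\frac u{\|u\|},\qquad \nu'=\frac{y_\beta-x^*}{\|y_\beta-x^*\|}$$

satisfy $\|\nu-\nu'\|\le2\delta$. From $\langle F(x^*),\nu'\rangle\ge0$ we get $\langle F(x^*+\nu'),\nu'\rangle\ge\mu$. Since $\|F(x^*+\nu')\|\le L+\|F(x^*)\|$, it follows that

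$$\langle F(x^*+\nu),\nu\rangle\ge\mu-(2L+\|F(x^*)\|)\|\nu-\nu'\|\ge0 .$$

Strong pseudomonotonicity, applied to the points $x^*+\nu$ and $x$, gives $\langle F(x),\nu\rangle\ge\mu(\|u\|-1)$. Hence $\langle F(x),u\rangle\ge\frac\mu2\|u\|^2$.

Now apply Lemma 2.2 with the Euclidean norm, $m_1=m_2=1/2$, $z=x^*$ and $t=\min\{1,\mu/(4\alpha)\}$. Together with (8), it gives

$$\begin{aligned}\frac\mu2\|u\|^2&\le\langle F(x),x-y_\beta\rangle+\langle F(x),y_\beta-x^*\rangle\\&\le f_\beta(x)+\frac\beta2\|x-y_\beta\|^2+\frac Ktg_{\alpha\beta}(x)+\alpha t\|u\|^2\\&\le f_\beta(x)+\left(\frac\beta{\beta-\alpha}+\frac Kt\right)g_{\alpha\beta}(x)+\frac\mu4\|u\|^2 .\end{aligned}$$

By (20), there is thus a constant $C$, independent of $x$, such that

$$\frac{(\beta-\alpha)\mu}4\|u\|^2\le\ell(x)+Cg_{\alpha\beta}(x)\le1+H(\ell(x))+Cg_{\alpha\beta}(x)\le1+(\beta+C)\theta(x).$$

The choice of $\rho_0$ gives $1\le(\beta-\alpha)\mu\|u\|^2/8$. Therefore

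$$\theta(x)\ge\frac{(\beta-\alpha)\mu}{8(\beta+C)}\|u\|^2. \qquad\square$$

If $F$ is strongly monotone, then $\nabla F$ is positive definite everywhere. In that case Theorem 6.2 shows that $\theta$ has compact level sets and that $x^*$ is its only stationary point. Consequently, any descent method for $\theta$ whose accumulation points are stationary converges to $x^*$.

## 7. Concluding remarks

We have seen that the three side conditions in the error bound theorem of [14] can all be removed, and strong monotonicity weakened to strong pseudomonotonicity, by using the distance function $\phi_0$. If C.6 is kept and $n\ge2$, then compact sets and $R^n$ are the only feasible sets on which strong monotonicity always suffices. The function $\theta$ combines the error bound with the stationary point theorem of [14] at the cost of the ordinary D-gap function.

Theorem 4.2 shows only that the lower inequality in C.7 is necessary, and only for quadratic $\phi$. We do not know a simple necessary and sufficient condition on a general distance function for (4) to hold for all strongly monotone problems.

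## References

[1] Fukushima, M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99–110, 1992.

[2] Huang, L.R. and Ng, K.F., Equivalent optimization formulations and error bounds for variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 125, pp. 299–314, 2005.

[3] Kha, P.T. and Khanh, P.D., Variational inequalities governed by strongly pseudomonotone operators, arXiv:1807.11292, 2018.

[4] Kim, D.S., Vuong, P.T. and Khanh, P.D., Qualitative properties of strongly pseudomonotone variational inequalities, *Optimization Letters*, Vol. 10, pp. 1669–1679, 2016.

[5] Li, G. and Ng, K.F., Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, *SIAM Journal on Optimization*, Vol. 20, pp. 667–690, 2009.

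[6] Li, M.H., Meng, K.W. and Yang, X.Q., Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, *Journal of Global Optimization*, doi:10.1007/s10898-025-01558-6, 2025.

[7] Luo, Z.-Q. and Tseng, P., A new class of merit functions for the nonlinear complementarity problem, *Complementarity and Variational Problems: State of the Art*, Edited by M.C. Ferris and J.-S. Pang, SIAM, Philadelphia, PA, pp. 204–225, 1997.

[8] Pang, J.-S., A posteriori error bounds for the linearly-constrained variational inequality problem, *Mathematics of Operations Research*, Vol. 12, pp. 474–484, 1987.

[9] Peng, J.-M., Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, Vol. 78, pp. 347–355, 1997.

[10] Peng, J.-M. and Fukushima, M., A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Mathematical Programming*, Vol. 86, pp. 367–386, 1999.

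[11] Qu, B., Wang, C.Y. and Zhang, J.Z., Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function, *Journal of Optimization Theory and Applications*, Vol. 119, pp. 535–552, 2003.

[12] Wu, J.H., Florian, M. and Marcotte, P., A general descent framework for the monotone variational inequality problem, *Mathematical Programming*, Vol. 61, pp. 281–300, 1993.

[13] Yamashita, N. and Fukushima, M., Equivalent unconstrained minimization and global error bounds for variational inequality problems, *SIAM Journal on Control and Optimization*, Vol. 35, pp. 273–284, 1997.

[14] Yamashita, N., Taji, K. and Fukushima, M., Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 92, pp. 439–456, 1997. Section numbers refer to the report dated August 18, 1995.
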